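\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\EL}{\mathcal{EL}}
\newcommand{\go}[1]{\xrightarrow{#1}}
\newcommand{\val}[1]{\|#1\|}
\newcommand{\id}{\mathit{id}}
\newcommand{\RI}{\mathit{RI}}
\newcommand{\GCI}{\mathit{GCI}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\Halt}{\mathsf{Halt}}
\newcommand{\Bad}{\mathit{Bad}}

\begin{document}
\title{Boundedness and a dichotomy for subsumption testing in $\EL^+$\\
with identity inclusions on simple roles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study role axioms of the form
$r_1\circ\dots\circ r_k\sqsubseteq\id$. We fix a finite set $E$ of such
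axioms and consider $\EL^+$ CBoxes in which the roles occurring in $E$ are
simple. We show that subsumption is then either in PTIME or undecidable; in
the second case it is PSPACE-hard already for $\EL$ TBoxes. The two cases are
separated by a boundedness condition on $E$, and deciding this condition is
PSPACE-complete. If all axioms in $E$ have the form $r\circ s\sqsubseteq\id$,
TBox subsumption is complete for PTIME, PSPACE or EXPTIME, according to an
explicit criterion. We also axiomatize the corresponding semilattices with
operators. As a by-product, we correct the claim that axioms
$r\circ s\sqsubseteq\id$ can always be added to $\EL^+$ without loss of
tractability.
\end{abstract}

\section{Introduction}

The description logic $\EL$ builds concepts by conjunction and existential
restriction. Subsumption in $\EL$ is decidable in PTIME, and this remains true
in the extension $\EL^+$ with role inclusions
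$r_1\circ\dots\circ r_k\sqsubseteq s$ \cite{BBL05}. Inverse or symmetric roles
make it EXPTIME-hard \cite{BBL08}. As a weaker substitute for inverses,
Sofronie-Stokkermans \cite{SS13} proposed axioms $r\circ s\sqsubseteq\id$.
She translated them into inequalities $f_r(f_s(x))\le x$ over semilattices
with monotone operators, proved a locality result for these inequalities, and
inferred that subsumption stays in PTIME.

The translation is sound but not complete (Example~\ref{ex:weak}), so the
complexity of such axioms has to be determined anew. We ask, more generally:
\emph{which finite sets $E$ of identity inclusions
$r_1\circ\dots\circ r_k\sqsubseteq\id$ can be added to $\EL$ and $\EL^+$
without losing tractability?}

Let $\EL(E)$ be TBox subsumption modulo a fixed finite set $E$. Let $\EL^+(E)$
be the same problem for CBoxes in which the roles of $E$ are \emph{simple},
i.e.\ no composition of roles is declared to be included in them, directly or
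through the role hierarchy. Without this restriction every nonempty $E$ leads
to undecidability (Corollary~\ref{cor:simple}). Our contributions are the
following; Figure~\ref{fig} shows some instances.
\begin{itemize}
\item We define when $E$ is \emph{bounded}. If $E$ is bounded then $\EL^+(E)$
is in PTIME. Otherwise $\EL^+(E)$ is undecidable and $\EL(E)$ is PSPACE-hard
(Theorem~\ref{thm:main}).
\item We show that the dichotomy is effective: deciding boundedness is
PSPACE-complete (Theorem~\ref{thm:meta}). This holds although identity
inclusions can express every finite group presentation.
\item For sets of axioms $r\circ s\sqsubseteq\id$ we determine the exact
complexity of $\EL(E)$ (Theorem~\ref{thm:binary}). One such axiom with
$r\ne s$ already makes the problem EXPTIME-complete.
\item We give equations which capture identity inclusions in semilattices with
operators, and prove a representation theorem (Theorem~\ref{thm:rep}).
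\end{itemize}

\begin{figure}[t]
\centering
\caption{Some sets $E$; a word $w$ stands for the axiom $w\sqsubseteq\id$}
\label{fig}
\medskip
\begin{tabular}{|l|l|l|}
\hline
$E$ \quad ($r,s,t$ distinct) & $\EL(E)$ & $\EL^+(E)$\\
\hline\hline
$\{r^k\}$ & PTIME-complete & PTIME-complete\\
$\{rs,sr\}$, \ $\{rr,ss\}$ & PSPACE-complete & undecidable\\
$\{rs\}$, \ $\{rr,ss,tt\}$ & EXPTIME-complete & undecidable\\
$\{w\}$, $w$ not a power of one role & PSPACE-hard & undecidable\\
\hline
\end{tabular}
\end{figure}

The search for dichotomies for $\EL$ under relational constraints was started
by Kurucz, Wolter and Zakharyaschev \cite{KWZ10}, who classified, for
instance, the universal constraints on one quasiorder. Kikot et al.\
\cite{KKTWZ19} compare the algebraic and the relational semantics. They
observe that $f_r(x)\le x$ is incomplete for $r\sqsubseteq\id$, and prove
representation theorems for some conditions with equality, such as $r=\id$
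and functionality. For range restrictions, tractable, PSPACE-hard and
undecidable combinations with role inclusions are given in \cite{BBL08}.
For Boolean modal logic, universal Horn conditions on one relation are
classified in \cite{MOK15}, whereas for arbitrary universal conditions one
cannot decide whether the logic is decidable \cite{M26}. We know of no earlier
classification of identity inclusions.

\medskip\noindent
\emph{Structure of the paper.} Sect.~\ref{sec:dl} fixes the notation.
Sect.~\ref{sec:alg} gives the algebraic semantics; the complexity results do
not depend on it. In Sect.~\ref{sec:bounded} we show that every unbounded set
has an infinite periodic model of a special form. In
Sect.~\ref{sec:complexity} we use this to prove the dichotomy.
Sect.~\ref{sec:binary} treats the axioms $r\circ s\sqsubseteq\id$.

\section{Description logics and frames: generalities}\label{sec:dl}

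A \emph{frame} is a set of nodes with a binary relation for every role name.
For a word $w$ of role names, $x\go{w}y$ means that a path labelled $w$ leads
from $x$ to $y$. Paths may repeat nodes; a path is \emph{closed} if $x=y$. An
\emph{interpretation} $\mathcal I$ is a nonempty frame with a set
$A^{\mathcal I}$ of nodes for every concept name $A$. Concepts are built from
concept names, $\top$ and $\bot$ using $\sqcap$ and $\exists r$, with the usual
semantics. We abbreviate $\exists r_1.\cdots\exists r_k.C$ by
$\exists r_1\cdots r_k.C$.

\subsection{$\EL$ and $\EL^+$ with identity inclusions}

A \emph{TBox} is a finite set $\GCI$ of concept inclusions $C\sqsubseteq D$.
A \emph{CBox} $\mathcal C=\GCI\cup\RI$ contains in addition a finite set $\RI$
of \emph{role inclusions} $w\sqsubseteq s$ with $w$ nonempty, stating that
$x\go{w}y$ implies $x\go{s}y$.

\begin{definition}[Identity inclusions]
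For a nonempty word $w$, the \emph{identity inclusion} $w\sqsubseteq\id$ states
that all paths labelled $w$ are closed. We identify a set $E$ of identity
inclusions with the set of its words, and call a frame satisfying them an
\emph{$E$-frame}. We write $C\sqsubseteq_{\mathcal C,E}D$ if
$C^{\mathcal I}\subseteq D^{\mathcal I}$ for all models $\mathcal I$ of
$\mathcal C$ and $E$.
\end{definition}

Throughout, $E$ is finite, $\Sigma$ is the set of roles occurring in $E$, and
$\ell$ is the maximum of $2$ and the lengths of the words in $E$. Let
$\sqsubseteq^*$ be the preorder on roles generated by the inclusions
$r\sqsubseteq s$ in $\RI$. As in \cite{HKS06}, a role $s$ is \emph{simple} if
$\RI$ contains no $w\sqsubseteq r$ with $|w|\ge2$ and $r\sqsubseteq^*s$.

\begin{definition}[Subsumption modulo $E$]
$\RI$ and $\mathcal C$ are \emph{admissible} if all roles in $\Sigma$ are
simple. $\EL^+(E)$ is the problem of deciding, given an admissible CBox
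$\mathcal C$ and concepts $C,D$, whether $C\sqsubseteq_{\mathcal C,E}D$.
$\EL(E)$ is its restriction to TBoxes. In both problems the input may contain
roles outside $\Sigma$.
\end{definition}

\subsection{Closures and quotients of frames}

We write $w\Rightarrow^*w'$ if $w'$ is obtained from $w$ by repeatedly
replacing a factor $v$ by $s$, where $v\sqsubseteq s\in\RI$. The
\emph{$\RI$-closure} of a frame has an $s$-edge from $x$ to $y$ iff
$x\go{w}y$ in the given frame for some $w\Rightarrow^*s$. It satisfies $\RI$.

Let $L$ be any set of nonempty words. An equivalence $\sim$ on a frame $G$ is
\emph{$L$-closed} if $G/{\sim}$ is an $L$-frame, i.e.\ if $u_1\sim v_k$ holds
whenever
\begin{equation}\label{eq:closed}
r_1\cdots r_k\in L,\qquad u_i\go{r_i}v_i\ \ (1\le i\le k),\qquad
v_i\sim u_{i+1}\ \ (1\le i<k).
\end{equation}
This is a Horn condition. Hence there is a least $L$-closed equivalence
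$\sim_L$, and if $u\sim_Lv$ then this holds already in a finite subframe. We
write $G/L$ for $G/{\sim_L}$ and $[u]$ for the class of $u$. Every homomorphism
from $G$ to an $L$-frame factors through $G/L$.

\section{Algebraic semantics for identity inclusions}\label{sec:alg}

A \emph{semilattice with operators} is an algebra
$(S,\wedge,0,1,\{f_r\}_r)$, where $(S,\wedge,0,1)$ is a bounded semilattice
and every $f_r$ is monotone with $f_r(0)=0$. The subsets of a frame $F$ form
such an algebra $\mathcal P(F)$, with
$f_r(U)=\{x\mid x\go{r}y\text{ for some }y\in U\}$. A concept $C$ corresponds
to a term $\overline C$, and $w\sqsubseteq s$ corresponds to
$f_w(x)\le f_s(x)$, where $f_{r_1\cdots r_k}(x)=f_{r_1}(\cdots f_{r_k}(x)\cdots)$.

\begin{example}[adapted from {\cite[Example 1]{KKTWZ19}}]\label{ex:weak}
The axiom $rs\sqsubseteq\id$ entails
$A\sqcap\exists rs.\top\sqsubseteq\exists rs.A$. On the chain $0<a<1$ let $f_s$
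be the identity, $f_r(1)=a$ and $f_r(a)=f_r(0)=0$. Then $f_{rs}(x)\le x$ for
all $x$, but $a\wedge f_{rs}(1)\not\le f_{rs}(a)$.
\end{example}

The step which fails in \cite[Sect.~4.2]{SS13} is the passage from distributive
lattices to Boolean algebras. For prime filters $F,G$ of a lattice,
$f_{rs}(G)\subseteq F$ yields $G\subseteq F$, but not $G=F$. This does not
affect the results of \cite{SS13} on subsumption in $\EL$ and $\EL^+$
themselves.

For $w=r_1\cdots r_k$ we use instead the equation
\[
\mathsf{Id}(w)\qquad \tau_w(\bar x,y)=y\wedge\tau_w(\bar x,1),
\quad\text{where }\
\tau_w(\bar x,y)=f_{r_1}(x_1\wedge f_{r_2}(x_2\wedge\cdots f_{r_k}(x_k\wedge y)\cdots)).
\]
It holds in $\mathcal P(F)$ if all paths labelled $w$ in $F$ are closed. Let
$\widehat E=\{w\mid w\Rightarrow^*w'\text{ for some }w'\in E\}$. Let
$\mathsf{SLO}(\RI,E)$ be the class of semilattices with operators which satisfy
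the inequalities for $\RI$ and $\mathsf{Id}(w)$ for all $w\in\widehat E$. If
$\RI$ is admissible then $\widehat E$ is finite.

Consider a finite tree whose edges point away from the root and carry one role
each, and a labelling $\lambda$ of its nodes by elements of $S$. Put
$\bar\lambda(u)=\lambda(u)\wedge\bigwedge\{f_r(\bar\lambda(v))\mid u\go{r}v\}$,
and let $\val\lambda$ be the value of $\bar\lambda$ at the root. The labelling
$\lambda[u{:}b]$ is obtained by replacing $\lambda(u)$ with
$\lambda(u)\wedge b$.

\begin{lemma}\label{lem:move}
Assume that $S$ satisfies $\mathsf{Id}(w)$ for all $w\in L$. If $u\sim_Lv$ in a
finite tree, then $\val{\lambda[u{:}b]}=\val{\lambda[v{:}b]}$ for all labellings
$\lambda$ and all $b\in S$.
\end{lemma}
\begin{proof}
The conclusion defines an equivalence $\sim$ on the nodes. We show that it is
$L$-closed. For every edge $u\go{r}v$ we have
$\val{\lambda[v{:}b]}=\val{\lambda[u{:}f_r(\bar\lambda(v)\wedge b)]}$, since by
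monotonicity both labellings give $u$ the same value. Assume
(\ref{eq:closed}). Let $w=r_1\cdots r_k$, $c_i=\bar\lambda(v_i)$ and
$e_\lambda=\tau_w(\bar c,1)$. Using the edges and the relations
$v_i\sim u_{i+1}$ in turn, we obtain
\[
\val{\lambda[v_k{:}b]}=\val{\lambda[u_1{:}\tau_w(\bar c,b)]}
=\val{\lambda[u_1{:}b\wedge e_\lambda]}.
\]
Let $\mu=\lambda[u_1{:}b]$. The same equation for $\mu$ and $1$, together with
$e_\mu\le e_\lambda$, gives
$\val\mu=\val{\mu[u_1{:}e_\mu]}\le\val{\mu[u_1{:}e_\lambda]}\le\val\mu$. Hence
$\val{\lambda[v_k{:}b]}=\val{\mu[u_1{:}e_\lambda]}=\val\mu$, i.e.\
$u_1\sim v_k$.
\end{proof}

\begin{theorem}\label{thm:rep}
A nontrivial semilattice with operators $S$ is in $\mathsf{SLO}(\RI,E)$ iff it
embeds into $\mathcal P(F)$ for some frame $F$ satisfying $\RI$ and $E$.
\end{theorem}
\begin{proof}
Such a frame is an $\widehat E$-frame, which proves one direction. Conversely,
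let $S\in\mathsf{SLO}(\RI,E)$ and $0\ne a\in S$. Consider a tree with a set
$\Phi(v)\subseteq S$ at every node. Call it \emph{valid} if $a\le\val\lambda$
for every finite subtree containing the root and every labelling $\lambda$ of
it in which each $\lambda(v)$ is a finite meet of members of $\Phi(v)$. Start
with one node carrying $\{a\}$, and alternate the following steps $\omega$
times:
\begin{itemize}
\item[(i)] enlarge $\Phi$ to a maximal valid assignment (Zorn's lemma);
\item[(ii)] for all $v,r,b$ with $f_r(b)\in\Phi(v)$, add a new $r$-child of $v$
carrying $\{b\}$.
\end{itemize}
Step (ii) preserves validity, because the contribution of a new child to the
value of $v$ is at least $f_r(b)$. After each step (i) the following hold:
\begin{itemize}
\item[(a)] every $\Phi(v)$ is a filter not containing $0$, and the root carries
${\uparrow}a$;
\item[(b)] if $u\go{r}v$ and $b\in\Phi(v)$ then $f_r(b)\in\Phi(u)$;
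\item[(c)] if $u\sim_{\widehat E}v$ then $\Phi(u)=\Phi(v)$.
\end{itemize}
Indeed, a label $0$ would give the value $0$, and every label of the root is
above $a$. All remaining claims follow from maximality, because adding the
required element preserves validity. For (b) and (c), first enlarge the finite
subtree so that it contains the edge or witnesses $u\sim_{\widehat E}v$. This
can only decrease its value. Then use
$\val{\lambda[u{:}f_r(b)]}\ge\val{\lambda[v{:}b]}$ for (b) and
Lemma~\ref{lem:move} for (c).

Properties (a)--(c) pass to the union $T$ of all stages. The $\RI$-closure
$F_a$ of $T/\widehat E$ satisfies $\RI$ and $E$. Let
$\eta_a(b)=\{[v]\mid b\in\Phi(v)\}$. By (a) and (c), $\eta_a$ preserves
$\wedge,0,1$. By (ii), $\eta_a(f_r(b))\subseteq f_r(\eta_a(b))$. The converse
inclusion follows from (a)--(c), because $w\Rightarrow^*r$ implies
$f_w(b)\le f_r(b)$. If $a\not\le b$ then the class of the root lies in
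$\eta_a(a)\setminus\eta_a(b)$. So the maps $\eta_a$ together embed $S$ into
$\mathcal P(F)$, where $F$ is the disjoint union of the frames $F_a$.
\end{proof}

\begin{corollary}\label{cor:word}
For every CBox $\mathcal C=\GCI\cup\RI$ the following are equivalent:
\begin{itemize}
\item[(1)] $D_1\sqsubseteq_{\mathcal C,E}D_2$.
\item[(2)] The Horn formula
$(\bigwedge_{C\sqsubseteq D\in\GCI}\overline C\le\overline D)\rightarrow
\overline{D_1}\le\overline{D_2}$ is valid in $\mathsf{SLO}(\RI,E)$.
\end{itemize}
\end{corollary}

\section{Bounded sets; necklaces and lines}\label{sec:bounded}

\subsection{Boundedness}

In $\EL$, information passes only from a node to its predecessors. If
$x\go{p}y\go{q}x$ and $pq\in E$, then every path labelled $q$ from $y$ ends in
$x$, so information also passes from $x$ to $y$. Boundedness limits how far
this can be iterated.

\begin{definition}[Bounded set]
Let $\Gamma=\{(p,q)\mid pq\in E,\ p\text{ and }q\text{ nonempty}\}$. In a frame
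we write $x\leadsto y$ if $x=y$ or $x\go{p}y\go{q}x$ for some
$(p,q)\in\Gamma$. The set $E$ is \emph{bounded} if there is a $d$ such that
${\leadsto^*}={\leadsto^d}$ in all $E$-frames.
\end{definition}

A chain $a_0\leadsto\dots\leadsto a_n$ is \emph{shortest} if no shorter chain
leads from $a_0$ to $a_n$. Thus $E$ is unbounded iff $E$-frames contain
arbitrarily long shortest chains. Homomorphisms preserve $\leadsto$.

\begin{definition}[Line]
A \emph{line} for $E$ consists of words $P,Q\in\Sigma^+$ such that all
$E$-frames satisfy $PQ\sqsubseteq\id$, together with an $E$-frame containing
pairwise distinct nodes $y_i$ such that $y_i\go{P}y_{i+1}\go{Q}y_i$ for all
$i\in\mathbb Z$.
\end{definition}

For $\alpha=(p_1,q_1)\cdots(p_n,q_n)\in\Gamma^+$ let $P_\alpha=p_1\cdots p_n$
and $Q_\alpha=q_n\cdots q_1$. All $E$-frames satisfy
$P_\alpha Q_\alpha\sqsubseteq\id$, as one sees by removing closed subpaths from
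the middle outwards.

\subsection{Recognizing unbounded sets}

We now show that every unbounded set has a line. The difficulty is that one
identification of nodes creates new paths, which force further identifications.
The next lemma controls this process. For a set $Z$ of nodes, let $\partial Z$
be the set of nodes outside $Z$ which are joined to $Z$ by an edge, in either
direction.

\begin{lemma}\label{lem:sep}
Let $Z$ be a finite set of nodes of a frame $G$. If $z\in Z$ is
$\sim_E$-equivalent to a node outside $Z$, then $[z]\leadsto^{|Z|}[y]$ in $G/E$
for some $y\in\partial Z$.
\end{lemma}
\begin{proof}
Let $Y_0=\partial Z$ and
$Y_{j+1}=Y_j\cup\{u\in Z\mid[u]\leadsto[y]\text{ for some }y\in Y_j\}$. This
sequence is constant from $Y=Y_{|Z|}$ on. Let $U=Z\setminus Y$; then
$\partial U\subseteq Y$. It suffices to show $z\notin U$.

Let $u\sim v$ iff $u\sim_Ev$ and either both or none of $u,v$ are in $U$. We
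claim that $\sim$ is $E$-closed. Assume (\ref{eq:closed}). Then
$u_1\sim_Ev_k$, and the classes of the nodes $u_i,v_i$ form a closed path at
$[u_1]$ with label in $E$. Suppose that exactly one of $u_1,v_k$ is in $U$, and
call it $u$. Since $v_i\in U$ iff $u_{i+1}\in U$, some edge $(u_i,v_i)$ has
exactly one end in $U$. Its other end $y$ is in $Y$, and $[u]\leadsto[y]$.
Hence $u\in Y$, a contradiction.

So $\sim$ is $E$-closed, and therefore equal to $\sim_E$. As $z$ is equivalent
to a node outside $U$, we have $z\notin U$.
\end{proof}

\begin{definition}[Necklace]
Let $\alpha=(p_1,q_1)\cdots(p_n,q_n)\in\Gamma^+$. The \emph{necklace}
$\mathcal N(\alpha)$, of length $n$, has nodes $x_0,\dots,x_n$ and $n$
\emph{beads}. The $i$-th bead consists of a path $x_{i-1}\go{p_i}x_i$ and a
path $x_i\go{q_i}x_{i-1}$, whose inner nodes are new and form a set $Z_i$. The
\emph{position} of $x_i$ and of the nodes in $Z_i$ is $i$. Necklaces for
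$\alpha\in\Gamma^{\mathbb Z}$ are defined in the same way. A \emph{thin
necklace} is a necklace with an $E$-closed equivalence in which the positions
of equivalent nodes differ by at most $\ell$.
\end{definition}

\begin{lemma}\label{lem:thin}
If $E$ is unbounded then there are arbitrarily long thin necklaces.
\end{lemma}
\begin{proof}
Let $a_0\leadsto\dots\leadsto a_n$ be a shortest chain in an $E$-frame, and let
$\alpha\in\Gamma^n$ witness its steps. There is a homomorphism from
$\mathcal N(\alpha)/E$ to this frame which maps $[x_i]$ to $a_i$. Hence
$[x_i]\leadsto^k[x_j]$ implies $j-i\le k$.

Let $u\sim_Ev$ be nodes of $\mathcal N(\alpha)$ with positions $i<j$. We have
$[x_{i'}]\leadsto[u]$ for some $i'\in\{i-1,i\}$. We also have
$[v]\leadsto^{\ell-2}[x_{j'}]$ for some $j'\in\{j-1,j\}$. This is trivial if
$v=x_j$. Otherwise it follows from Lemma~\ref{lem:sep}, because $v\in Z_j$,
$u\notin Z_j$, $|Z_j|\le\ell-2$ and $\partial Z_j\subseteq\{x_{j-1},x_j\}$.
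Thus $j'-i'\le\ell-1$, and so $j-i\le\ell$.
\end{proof}

Being a thin necklace is a local condition. We can therefore use the standard
graph presentation of a shift of finite type \cite{LM95}. Let $m=\ell^2+1$. A
\emph{window} is a thin necklace of length $m$. The finite graph $W(E)$ has the
windows as nodes. It has an edge from $W$ to $W'$ if the last $m-1$ beads of
$W$ and the first $m-1$ beads of $W'$, with the induced equivalences, agree up
to renumbering.

\begin{theorem}\label{thm:line}
If $E$ is unbounded then $W(E)$ has a cycle. If $W(E)$ has a cycle then $E$ has
a line.
\end{theorem}
\begin{proof}
The restriction of an $E$-closed equivalence to a subframe is $E$-closed. So
the segments of length $m$ of a thin necklace form a walk in $W(E)$, and the
first claim follows from Lemma~\ref{lem:thin}.

A cycle gives a periodic walk $(W_i)_{i\in\mathbb Z}$. Placing $W_i$ on the
beads $i+1,\dots,i+m$ defines a periodic sequence $\beta\in\Gamma^{\mathbb Z}$.
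For nodes of $\mathcal N(\beta)$, let $u\sim v$ iff they are equivalent in some
$W_i$. The windows containing both $u$ and $v$ are consecutive, so they all
agree on this. Positions of related nodes differ by at most $\ell$. Any set of
nodes whose positions differ by at most $\ell^2$ lies in one window, together
with all edges between these nodes.

Since $2\ell\le\ell^2$, the relation $\sim$ is transitive, and thus an
equivalence. The positions occurring in an instance of (\ref{eq:closed}) differ
by at most $\ell+(\ell-1)\ell=\ell^2$, so $\sim$ is $E$-closed. Let $n>\ell$ be
a period of $\beta$ and $\alpha=\beta_1\cdots\beta_n$. Then $P_\alpha$,
$Q_\alpha$ and the classes of the nodes $x_{in}$ in $\mathcal N(\beta)/{\sim}$
form a line.
\end{proof}

\section{Boundedness and complexity of $\EL$ and $\EL^+$}\label{sec:complexity}

\subsection{Canonical models}\label{sec:canonical}

Let $\mathcal C$ be admissible. By introducing names for subconcepts
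\cite{BBL05}, we may assume that the query is $A_0\sqsubseteq B_0$ and that all
concept inclusions have one of the forms
\[
A_1\sqcap\dots\sqcap A_k\sqsubseteq B\ \ (k\ge0),\qquad
\exists r.A\sqsubseteq B,\qquad A\sqsubseteq\exists r.B,
\]
with concept names throughout. Here $\bot$ is replaced by a new name $A_\bot$,
and we add $A_\bot\sqsubseteq B_0$ and $\exists r.A_\bot\sqsubseteq A_\bot$ for
all roles $r$ of $\mathcal C$. This preserves the answer, since the nodes in
$A_\bot$ can be deleted from any countermodel.

We combine the canonical model of \cite{BBL05} with the expansions and foldings
which Stephen \cite{St90} uses for inverse monoids. Let $\Lambda$ be the set of
pairs $(r,B)$ such that $\exists r.B$ is a right-hand side in $\mathcal C$. A
word $(r_1,B_1)\cdots(r_k,B_k)$ \emph{matches} $E$ if there is
$s_1\cdots s_k\in E$ with $r_i\sqsubseteq^*s_i$ for all $i$.

A \emph{cell} is a rooted graph whose \emph{arcs} are labelled by elements of
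$\Lambda$ and whose nodes are labelled by sets of concept names. We regard it
as a frame in which an $(r,B)$-arc is an $s$-edge for all $s$ with
$r\sqsubseteq^*s$. For every concept name $B$ we construct cells $K_B^i$ with
root $o_B$. The cell $K_B^0$ is a single node labelled $\{B\}$.

The cells of stage $i$ determine an interpretation $\mathcal G^i$. Take their
disjoint union. Whenever $x$ is labelled $A$, $A\sqsubseteq\exists r.B$ is in
$\mathcal C$, and no $(r,B)$-arc leaves $x$, add a \emph{link} labelled $(r,B)$
from $x$ to $o_B$. Regard $(r,B)$-arcs and $(r,B)$-links as $r$-edges, and take
the $\RI$-closure. Stage $i+1$ is obtained as follows, where Steps 1 and 2 both
refer to $\mathcal G^i$.
\begin{description}
\item[Step 1.] For every inclusion $C\sqsubseteq B$ of the first two forms, add
$B$ to the labels of all nodes in $C^{\mathcal G^i}$.
\item[Step 2.] For every path of arcs and links which starts at a node $x$ and
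whose label matches $E$, attach at $x$ a new cycle of arcs with the same label.
Add $B$ to the label of the end of every new $(r,B)$-arc.
\item[Step 3.] As long as possible, identify the ends of equally labelled arcs
leaving the same node, and identify the endpoints of paths of arcs whose label
matches $E$. Labels of identified nodes are united.
\end{description}
Each stage maps homomorphically to the next. Let $K_B^\infty$ be the direct
limit, and define $\mathcal G^\infty$ from these cells as above. For all
$i\le\infty$, the cell $K_B^i$ is an $E$-frame, and at most one arc or link with
a given label leaves each node. Moreover
\begin{equation}\label{eq:reach}
o_B\leadsto^*x\ \text{ in }K_B^i\quad\text{for all nodes $x$ of $K_B^i$,}
\end{equation}
because every new node lies on a closed path with label in $E$ at an old node.

\begin{lemma}\label{lem:canonical}
\begin{itemize}
\item[(1)] In $\mathcal G^\infty$, every path of arcs and links whose label
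matches $E$ is closed and contains no link.
\item[(2)] $\mathcal G^\infty$ is a model of $\mathcal C$ and $E$.
\item[(3)] $A_0\sqsubseteq_{\mathcal C,E}B_0$ iff $o_{A_0}$ is labelled $B_0$ in
$\mathcal G^\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
If a node has no $g$-arc in the limit, then none of its preimages has one.
Hence any finite set of labels, arcs and links of $\mathcal G^\infty$ is already
present at a finite stage.

(1) By Step 2, a closed path of arcs with the same label starts at the same
node. A path is determined by its start and its label, so the two paths
coincide.

(2) The roles in $\Sigma$ are simple, so each of their edges comes from a single
arc or link. Thus $E$ holds by (1). The inclusions of the first two forms hold
by Step 1. The other concept inclusions and $\RI$ hold by construction.

(3) One direction follows from (2). For the other, let $\mathcal I$ be a model
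of $\mathcal C$ and $E$. For $g=(r,B)$ choose a function $g^{\mathcal I}$ which
maps every element of $(\exists r.B)^{\mathcal I}$ to an $r$-successor in
$B^{\mathcal I}$. A \emph{realization} of a cell is a map $h$ into $\mathcal I$
which preserves concept names and satisfies $h(y)=g^{\mathcal I}(h(x))$ for
every $g$-arc from $x$ to $y$. It suffices to show, by induction on
$i<\infty$, that for all $B$ and $e\in B^{\mathcal I}$ the cell $K_B^i$ has a
realization with $h(o_B)=e$. This is clear for $i=0$.

At stage $i$, write $x\lhd e$ if $h(x)=e$ for some realization $h$ of the cell
of $x$. If $x\lhd e$ and a $g$-arc or $g$-link leads from $x$ to $y$, then
$g^{\mathcal I}(e)$ is defined and $y\lhd g^{\mathcal I}(e)$. For links this
uses the induction hypothesis. Since $\mathcal I$ satisfies $\RI$, it follows
that if $x\lhd e$ and $x\go{s}y$ in $\mathcal G^i$, then $e\go{s}e'$ for some
$e'$ with $y\lhd e'$. So every realization $h$ remains one after Step 1. For a
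path $g_1\cdots g_k$ in Step 2, applying
$g_1^{\mathcal I},\dots,g_k^{\mathcal I}$ to $h(x)$ gives a path in
$\mathcal I$ with label in $E$. It is closed, so $h$ extends to the new cycle.
Finally, nodes identified in Step 3 have the same image under $h$.
\end{proof}

\begin{theorem}\label{thm:ptime}
If $E$ is bounded then $\EL^+(E)$ is in PTIME, and every failing subsumption
has a countermodel of polynomial size.
\end{theorem}
\begin{proof}
Let ${\leadsto^*}={\leadsto^d}$ in all $E$-frames. By (\ref{eq:reach}), every
node of a cell is reached from the root by at most $d\ell$ arcs. So cells have
at most $(|\Lambda|+1)^{d\ell}$ nodes, and each stage is computed from the
previous one in polynomial time.

Consider the following facts, for words $u,v\in\Lambda^*$ of length at most
$d\ell+1$: ``$u$ labels a path of arcs from $o_B$'', ``the paths labelled $u$
and $v$ from $o_B$ have the same end'', and ``the path labelled $u$ from $o_B$
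ends in a node labelled $A$''. There are polynomially many of them, and a true
fact stays true. If no new fact becomes true at some stage, then the maps to
this stage are isomorphisms, and so are all later ones. Hence
$\mathcal G^\infty$ is reached after polynomially many stages, and
Lemma~\ref{lem:canonical} applies.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{thm:undec}
If $E$ has a line then $\EL^+(E)$ is undecidable, already for one fixed CBox.
\end{theorem}
\begin{proof}
Fix a two-counter machine with undecidable halting problem, and code the
counter values $n_1,n_2$ by $2^{n_1}3^{n_2}$ \cite{Mi67}. Its moves are then
given by finitely many rules
\[
\rho:\quad(i,\ ak+c)\ \vdash\ (j,\ bk+c)\qquad(k\ge0),
\]
where $i,j$ are states. For $\pi\in\{2,3\}$, the triple $(a,b,c)$ is
$(1,\pi,0)$ for an increment, $(\pi,1,0)$ for a decrement, and $(\pi,\pi,c)$
with $0<c<\pi$ for a successful zero test. Let $P,Q,(y_i)$ be a line. With new
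roles $t$ and $u_\rho$, let $\mathcal C$ consist of
\[
O\sqsubseteq N\sqcap\exists t.O,\qquad
N\sqsubseteq\exists P.(N\sqcap\exists Q.\top),\qquad
\top\sqsubseteq\Halt_f\ \text{ for the final state $f$},
\]
and, for each rule $\rho$ as above,
\[
Q^c\,t\,P^c\sqsubseteq u_\rho,\qquad Q^a\,u_\rho\,P^b\sqsubseteq u_\rho,\qquad
\exists u_\rho.\Halt_j\sqsubseteq\Halt_i.
\]
This CBox is admissible. We claim that
$O\sqsubseteq_{\mathcal C,E}\exists P^n.\Halt_i$ iff $(i,n)$ halts.

Consider any model. Since it satisfies $PQ\sqsubseteq\id$, for all $o\in O$ and
all $n$ there is an $e$ with $o\go{P^n}e\go{Q^n}o$. So it suffices to show: if
$(i,n)$ halts and $e\go{Q^n}o\in O$, then $e\in\Halt_i$. We use induction on the
length of the computation; the case $i=f$ is trivial. Let the first move be
$(i,n)\vdash(j,n')$, by rule $\rho$. Choose $o'\in O$ and $e'$ with
$o\go{t}o'\go{P^{n'}}e'\go{Q^{n'}}o'$. Then $e'\in\Halt_j$ and
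$e\go{u_\rho}e'$, so $e\in\Halt_i$.

For the converse we use the frame of the line. In it,
\begin{equation}\label{eq:zero}
y_0\go{P^nQ^{n'}}y_0\quad\text{implies}\quad n=n'.
\end{equation}
Indeed, removing closed subpaths labelled $PQ$ leaves a closed path at $y_0$
labelled $P^k$ or $Q^k$, where $k=|n-n'|$. This gives a path labelled $P^kQ^k$
from $y_0$ to $y_{-k}$ or from $y_{-k}$ to $y_0$. It is closed, so $k=0$.

Interpret $O$ by $\{y_0\}$, $N$ by the set of all $y_i$, $t$ by
$\{(y_0,y_0)\}$, and $u_\rho$ by the union over $k\geq0$ of the relations
$Q^{ak+c}\,t\,P^{bk+c}$. Let $e\in\Halt_i$ iff $(i,n)$ halts for every $n$ with
$y_0\go{P^n}e$. Only the inclusions $\exists u_\rho.\Halt_j\sqsubseteq\Halt_i$
need an argument. Let $e\go{Q^{ak+c}}y_0\go{P^{bk+c}}e'\in\Halt_j$. Then
$(j,bk+c)$ halts, hence so does $(i,ak+c)$. By (\ref{eq:zero}), $y_0\go{P^n}e$
is possible only for $n=ak+c$, so $e\in\Halt_i$. Thus we have a model, and in
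it $y_0$ satisfies $\exists P^n.\Halt_i$ only if $(i,n)$ halts.
\end{proof}

For TBoxes we treat two cases at once. A \emph{$k$-tree} for $E$ consists of
words $P_j,Q_j$ ($0\le j<k$) such that all $E$-frames satisfy
$P_jQ_j\sqsubseteq\id$, together with an $E$-frame containing pairwise distinct
nodes $y_u$, $u\in\{0,\dots,k-1\}^*$, such that
$y_u\go{P_j}y_{uj}\go{Q_j}y_u$. Every line contains a $1$-tree. The reduction
below is the usual one for Horn logics with inverse roles, with $Q_j$ in place
of the inverse of $P_j$.

\begin{lemma}\label{lem:hard}
$\EL(E)$ is PSPACE-hard if $E$ has a $1$-tree, and EXPTIME-hard if $E$ has a
$2$-tree.
\end{lemma}
\begin{proof}
Consider polynomial-space alternating Turing machines in which every
configuration has $k$ successors, halting configurations being their own
successors. They accept the languages in PSPACE if $k=1$, and those in EXPTIME
if $k=2$ \cite{CKS81}. A configuration is a word $c_1\cdots c_n$ in which one
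symbol also records the state; let $c_0=c_{n+1}=\#$. The $i$-th symbol of its
$j$-th successor is a function $\delta_j(c_{i-1},c_i,c_{i+1})$. Take the TBox
which contains, for all $j<k$, $1\le i\le n$ and symbols $a,a',a''$:
\begin{align*}
N&\sqsubseteq X_{0,\#}\sqcap X_{n+1,\#}\sqcap
   \exists P_j.(N\sqcap D_j\sqcap\exists Q_j.\top),\\
D_j\sqcap\exists Q_j.(X_{i-1,a}\sqcap X_{i,a'}\sqcap X_{i+1,a''})
 &\sqsubseteq X_{i,\delta_j(a,a',a'')},\\
X_{i,a}&\sqsubseteq\Acc\quad\text{if $a$ records an accepting state},\\
X_{i,a}\sqcap C_j&\sqsubseteq\Acc\quad\text{if $a$ records an existential state},\\
X_{i,a}\sqcap C_0\sqcap\dots\sqcap C_{k-1}
 &\sqsubseteq\Acc\quad\text{if $a$ records a universal state}.
\end{align*}
Here $C_j$ abbreviates $\exists P_j.(D_j\sqcap\Acc)$. Let
$\hat c=N\sqcap X_{1,c_1}\sqcap\dots\sqcap X_{n,c_n}$. If $c'$ is the $j$-th
successor of $c$, then $\hat c\sqsubseteq\exists P_j.(D_j\sqcap\hat c')$ is
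entailed, because $P_jQ_j\sqsubseteq\id$. By induction on the accepting
computation, $\hat c\sqsubseteq\Acc$ is entailed for every accepted $c$.

Let $c$ not be accepted. Assign to $y_u$ the configuration reached from $c$ by
the choices $u$. Interpret $N$ by the set of all $y_u$ and $D_j$ by the set of
all $y_{uj}$. Interpret $X_{i,a}$ and $\Acc$ by the sets of those $y_u$ whose
configuration has $a$ at place $i$, resp.\ is accepted. A path labelled $Q_j$
from $y_{uj}$ ends in $y_u$, and a path labelled $P_j$ to $y_{uj}$ starts in
$y_u$. Hence this is a model, and its node $y_\varepsilon$ refutes
$\hat c\sqsubseteq\Acc$.
\end{proof}

\subsection{The dichotomy}

\begin{theorem}\label{thm:main}
For every finite set $E$ of identity inclusions the following are equivalent:
\begin{itemize}
\item[(1)] $E$ is bounded.
\item[(2)] $W(E)$ has no cycle.
\item[(3)] $E$ has no line.
\item[(4)] $\EL^+(E)$ is decidable.
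\item[(5)] $\EL^+(E)$ is in PTIME.
\item[(6)] Every failing subsumption in $\EL^+(E)$ has a finite countermodel.
\end{itemize}
If these conditions fail then $\EL(E)$ is PSPACE-hard.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:ptime}, (1) implies (5) and (6). Each of these implies (4);
for (6), note that subsumption is a first-order consequence and hence
recursively enumerable. Theorem~\ref{thm:undec} gives $(4)\Rightarrow(3)$, and
Theorem~\ref{thm:line} gives $(3)\Rightarrow(2)\Rightarrow(1)$. The last claim
follows from Lemma~\ref{lem:hard}.
\end{proof}

By Corollary~\ref{cor:word}, this is also a statement about uniform word
problems. If $E$ is bounded, the uniform word problem of $\mathsf{SLO}(\RI,E)$
is in PTIME for all admissible $\RI$. Otherwise it is undecidable for some
admissible $\RI$. In that case no computable finite instantiation of the
axioms, of the kind provided by locality in \cite{SS13}, can be complete.

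\begin{corollary}\label{cor:one}
A set $\{w\}$ is bounded iff $w$ is a power of one role.
\end{corollary}
\begin{proof}
In an $\{r^k\}$-frame, let $z'$ follow $z$ on a closed path labelled $r^k$.
Then $z'\go{r^{k-1}}z$, so $z'$ is the only $r$-successor of $z$. Thus no
$r$-edge leaves the path, and ${\leadsto^*}={\leadsto}$. Now let $w=rq$ contain
$i$ occurrences of $r$ and $j\ge1$ occurrences of other roles. On $\mathbb Z$,
let $r$ add $j$ and let every other role subtract $i$. This is a $\{w\}$-frame,
and $P=r$, $Q=q$, $y_n=nj$ is a line.
\end{proof}

\begin{corollary}\label{cor:simple}
For every $E\ne\emptyset$, subsumption modulo $E$ w.r.t.\ arbitrary CBoxes is
undecidable.
\end{corollary}
\begin{proof}
Let $a,b,e$ be distinct roles outside $\Sigma$. We reduce the undecidable
problem $\EL^+(\{ab\})$. Given an instance, rename roles so that it does not
mention $\Sigma\cup\{e\}$. Add $\top\sqsubseteq\exists e.\top$,
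$ee\sqsubseteq e$, $ab\sqsubseteq e$, and $e\sqsubseteq r$ for all
$r\in\Sigma$. Let $E$ contain a word of length $k$. If $x\go{e}y$ in a model,
choose $z$ with $y\go{e^k}z$. Then also $x\go{e^k}z$, so $x=z=y$. Hence
$ab\sqsubseteq\id$ holds. Conversely, in any $\{ab\}$-frame we can satisfy $E$
and the new axioms by interpreting $e$ and all roles of $\Sigma$ as the
identity.
\end{proof}

\begin{example}
The set $E$ presents a monoid, with relations $w=1$ for $w\in E$.
\begin{enumerate}
\item Let $\Sigma$ generate a finite group $G$, and let $E$ consist of all
nonempty words of length at most $|G|$ with value $1$. Every word of length at
least $|G|$ has a factor in $E$. So all paths whose label has value $1$ are
closed, in particular those labelled $P^{|G|}$. Hence $E$ has no line and is
bounded.
\item The set $\{rr,ss,rt,st\}$ presents the group of order $2$, but is
unbounded. On $\mathbb Z$, let $r$ swap $2i$ and $2i+1$, let $s$ swap $2i+1$ and
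$2i+2$, and let $t$ be empty. Then $P=rs$, $Q=sr$, $y_i=2i$ is a line. So
boundedness differs from finiteness of the monoid, which is undecidable
\cite{LS77}.
\item Take a finitely presented group with undecidable word problem
\cite{LS77}. Let $E$ consist of the relators and of $a\bar a$ and $\bar aa$ for
every generator $a$ with formal inverse $\bar a$. In the models of $E$ and
$\{\top\sqsubseteq\exists r.\top\mid r\in\Sigma\}$ the roles form an action of
the group, and every action arises in this way. So $A\sqsubseteq\exists u.A$ is
entailed iff $u=1$, and even $\EL(E)$ is undecidable.
\end{enumerate}
\end{example}

\subsection{Complexity of recognizing boundedness}

\begin{theorem}\label{thm:meta}
Deciding whether a given finite set $E$ is bounded is PSPACE-complete.
\end{theorem}
\begin{proof}
Windows have size polynomial in $E$, and the nodes and edges of $W(E)$ can be
recognized in polynomial time. So a cycle can be guessed in polynomial space,
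and the upper bound follows from Theorem~\ref{thm:main} and Savitch's theorem.

A formula $\varphi(z_1,\dots,z_{2n})$ in 3-CNF, with three distinct variables
per clause, defines a directed graph on $\{0,1\}^n$. It is PSPACE-hard to decide
whether this graph has a cycle. To see this, take as nodes the configurations
of a deterministic polynomial-space machine, paired with a sufficiently long
binary step counter. An accepting configuration leads to the initial one with
counter $0$. Any other configuration leads to its successor and increments the
counter, unless it overflows. There is a cycle iff the input is accepted. The
auxiliary variables needed for 3-CNF are made part of the source node.

Let $\Delta=\mathbb Z_n\times\{0,1\}$ and $\Sigma=\Delta\cup\{b\}$. Let $\Bad$
consist of the following words:
\begin{itemize}
\item $(i,\epsilon)(j,\epsilon')$, for all $j\ne i+1$ in $\mathbb Z_n$ and all
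$\epsilon,\epsilon'$;
\item $a_1\,b^{\,i_1-i_2+1}\,a_2\,b^{\,i_2-i_3+1}\,a_3$, for every clause of
$\varphi$. Here $i_1>i_2>i_3$ are the indices of its variables,
$\epsilon_1,\epsilon_2,\epsilon_3$ are the values which falsify it, and
$a_j=(i_j\bmod n,\ \epsilon_j)$.
\end{itemize}
Let $E=\{ab\mid a\in\Delta\}\cup\Bad\cup\{ur\mid u\in\Bad,\ r\in\Sigma\}$.
Consider a necklace with beads $(c_i,b)$, where $c_i\in\Delta$. A word of the
second kind labels a path in it iff $c_{h+i_j}=a_j$ for $j=1,2,3$ and some $h$.

Suppose that the graph has a cycle. Write its nodes periodically as blocks
$\epsilon_{jn+1}\cdots\epsilon_{jn+n}$, $j\in\mathbb Z$, and let
$c_i=(i\bmod n,\ \epsilon_i)$. The resulting necklace has no path with label in
$\Bad$, so it is an $E$-frame. It is periodic, and hence gives a line.

Suppose that there is no cycle, and let $x_0\leadsto\dots\leadsto x_k$,
$k\ge1$, be a shortest chain in an $E$-frame. If a path labelled $u\in\Bad$
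starts at a node, then all $\Sigma$-edges leaving this node are loops, because
$u$ and all $ur$ are in $E$. But every $x_i$ has a $\Sigma$-path to another node
of the chain. So no path with label in $\Bad$ starts at any $x_i$. Hence all
steps of the chain have the form $(c_i,b)$, the first components of the $c_i$
are consecutive, and any two consecutive complete blocks satisfy $\varphi$.
There are at most $2^n$ complete blocks, so $k\le n(2^n+2)$ and $E$ is bounded.
\end{proof}

\section{Left and right inverses}\label{sec:binary}

We now consider the axioms of \cite[Sect.~4.2]{SS13}, i.e.\ we assume that all
words in $E$ have length $2$. Then $\Gamma=\{(r,s)\mid rs\in E\}$. Let $H(E)$
be the graph on $\Gamma$ with
\[
(r,s)\to(r',s')\quad\text{iff}\quad rr'\notin E\text{ and }s's\notin E.
\]
Two pairs $(r,s)$ and $(r',s')$, possibly equal, are \emph{independent} if
$sr'\notin E$ and $s'r\notin E$. A \emph{fork} consists of edges
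$\gamma\to\gamma_0$ and $\gamma\to\gamma_1$ inside one strongly connected
component of $H(E)$, with $\gamma_0,\gamma_1$ independent.

These notions have the following meaning. Consider a rooted tree in which every
node $y$ with parent $x$ has a \emph{mark} $(r,s)\in\Gamma$, and edges
$x\go{r}y\go{s}x$. A path of length $2$ which is not closed goes down twice,
goes up twice, or joins two siblings. Hence:
\begin{itemize}
\item[$(*)$] These edges form an $E$-frame iff $\gamma\to\gamma'$ whenever a
node with mark $\gamma$ has a child with mark $\gamma'$, and the marks of any
two distinct siblings are independent.
\end{itemize}

\begin{theorem}\label{thm:binary}
Assume that all words in $E$ have length $2$. Then $\EL(E)$ is
\begin{itemize}
\item[(1)] PTIME-complete if $H(E)$ has no cycle;
\item[(2)] PSPACE-complete if $H(E)$ has a cycle (possibly a loop) but no fork;
\item[(3)] EXPTIME-complete if $H(E)$ has a fork.
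\end{itemize}
$E$ is bounded exactly in case (1).
\end{theorem}
\begin{proof}
(1) The nodes of a shortest chain are distinct, so by $(*)$ its steps form a
walk in $H(E)$. Hence $E$ is bounded. Hardness is inherited from propositional
Horn logic.

(3) For $j=0,1$, let $\alpha_j$ be the sequence of nodes of a walk from
$\gamma_j$ to $\gamma$. In the infinite binary tree, replace each edge to a
$j$-th child by a copy of $\mathcal N(\alpha_j)$. By $(*)$ this is an
$E$-frame. It gives a $2$-tree with the words $P_{\alpha_j},Q_{\alpha_j}$, so
Lemma~\ref{lem:hard} applies.

For the upper bound, note that $rs\sqsubseteq\id$ holds iff every node with an
$r$-predecessor and an $s$-successor has only one $(r^-\cup s)$-successor. With
a new role $u$, the axiom can therefore be replaced by
\[
r^-\sqsubseteq u,\qquad s\sqsubseteq u,\qquad
\exists r^-.\top\sqcap\exists s.\top\sqsubseteq(\le1\,u).
\]
These are $\mathcal{SHIQ}$ axioms, and subsumption w.r.t.\ TBoxes and role
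hierarchies in $\mathcal{SHIQ}$ is in EXPTIME \cite{To01}.

(2) By $(*)$, the necklace which runs periodically through a cycle of $H(E)$ is
an $E$-frame. So $E$ has a line, and $\EL(E)$ is PSPACE-hard.

For the upper bound we use the cells of Sect.~\ref{sec:canonical}. If
directions and multiplicities of arcs are ignored, every cell is a tree without
loops. Indeed, Step 2 adds leaves, and each identification in Step 3 merges two
neighbours of one node. A loop or cycle in the limit would occur at a finite
stage. Distinct nodes related by $\leadsto$ are neighbours. So by
(\ref{eq:reach}) we have $x\leadsto y$ whenever $x$ is the parent of $y$. Thus
$y$ can be given a mark, and $x$ has at most $|\Lambda|$ children.

By Lemma~\ref{lem:canonical}, the subsumption therefore fails iff there is a
model of the TBox with the following properties:
\begin{itemize}
\item it consists of one marked tree for each concept name, in which every node
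has at most $|\Lambda|$ children;
\item each edge either joins a node and its parent, in some direction, or is a
link to a root;
\item every path with label in $E$ is closed and contains no link;
\item the root for $A_0$ is in $A_0$ but not in $B_0$.
\end{itemize}
The \emph{profile} of a node consists of its concept names and the roles of its
outgoing edges. The \emph{state} of a non-root node consists of its mark, its
profile, the profile of its parent, and the tree edges between the two. The
\emph{star} of a node consists of its state (for a root, its profile), the
states of its children, and its outgoing links. Stars have polynomial size.

Guess the profiles of all roots. On a star we can then check the consistency of
its profiles and marks, the concept inclusions at its centre, and the condition
on paths with label in $E$ whose first edge is a tree edge into the centre or a
link out of the centre. Call a star \emph{legal} if it passes these checks.
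Call a state \emph{good} if it is at the top of a finite or infinite tree of
legal stars. It remains to guess legal stars for the roots and to check that
the states of their children are good.

Let a state have its mark in the component $M$ of $H(E)$. Since there is no
fork, $(*)$ shows that in a legal star for this state at most one child has its
mark in $M$. All other children have marks in later components. So the state is
good iff it starts a sequence of legal stars such that each star continues with
the child marked in $M$ of the previous one, all other children are good, and
the sequence either ends in a star without such a child or is longer than the
number of states. Such a sequence can be guessed star by star in polynomial
space, using a counter and a test for the later components. The number of
components is fixed. By induction and Savitch's theorem, goodness is decidable
in PSPACE.
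\end{proof}

\begin{example}
For $E=\{rs\}$ with $r\ne s$, the pair $(r,s)$ has a loop and is independent of
itself, which is a fork. For $E=\{rs,sr\}$ the graph consists of two loops, and
neither pair is independent of itself. So making $r$ and $s$ mutually inverse
lowers the complexity from EXPTIME to PSPACE. For $E=\{r_1r_1,\dots,r_nr_n\}$,
two pairs are adjacent and independent exactly when they are distinct. Thus
$\EL(E)$ is PTIME-complete for $n=1$, PSPACE-complete for $n=2$ and
EXPTIME-complete for $n\ge3$. In particular, a union of bounded sets over
disjoint alphabets need not be bounded.
\end{example}

\section{Conclusions}

In this paper we have classified the finite sets of identity inclusions on
simple roles. Each of them either keeps subsumption in $\EL^+$ in PTIME or makes
it undecidable, and the two cases can be told apart in polynomial space. The
reason is that along a shortest chain the axioms identify only nodes which are
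close to each other, so unboundedness always has a periodic witness. We also
gave an algebraic semantics for identity inclusions, and the exact complexity
of TBox subsumption for axioms of length two.

For unbounded sets containing longer words we have shown that $\EL(E)$ is
PSPACE-hard and can be undecidable, but we have not determined when it is
decidable. Our classification also does not cover a fixed set of role
inclusions for which $\widehat E$ is infinite, or the guarded and $n$-ary
identity inclusions of \cite{SS13}. We leave these cases for future work.

\begin{thebibliography}{99}
\bibitem{BBL05} F.~Baader, S.~Brandt, C.~Lutz. Pushing the $\EL$ envelope.
\emph{Proc.\ IJCAI}, 2005.
\bibitem{BBL08} F.~Baader, S.~Brandt, C.~Lutz. Pushing the $\EL$ envelope
further. \emph{Proc.\ OWLED DC}, 2008.
\bibitem{CKS81} A.~Chandra, D.~Kozen, L.~Stockmeyer. Alternation.
\emph{J.\ ACM} 28, 1981.
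\bibitem{HKS06} I.~Horrocks, O.~Kutz, U.~Sattler. The even more irresistible
$\mathcal{SROIQ}$. \emph{Proc.\ KR}, 2006.
\bibitem{KKTWZ19} S.~Kikot, A.~Kurucz, Y.~Tanaka, F.~Wolter, M.~Zakharyaschev.
Kripke completeness of strictly positive modal logics over meet-semilattices
with operators. \emph{J.\ Symbolic Logic} 84, 2019. arXiv:1708.03403.
\bibitem{KWZ10} A.~Kurucz, F.~Wolter, M.~Zakharyaschev. Islands of tractability
for relational constraints: towards dichotomy results for the description logic
$\EL$. \emph{Advances in Modal Logic} 8, 271--291, 2010.
\bibitem{LM95} D.~Lind, B.~Marcus. \emph{An Introduction to Symbolic Dynamics
and Coding}. Cambridge University Press, 1995.
\bibitem{LS77} R.~Lyndon, P.~Schupp. \emph{Combinatorial Group Theory}.
Springer, 1977.
\bibitem{M26} J.~Michaliszyn. Decidability of elementary modal logics is
undecidable. arXiv:2611.11199, 2026.
\bibitem{MOK15} J.~Michaliszyn, J.~Otop, E.~Kiero\'nski. On the decidability of
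elementary modal logics. \emph{ACM Trans.\ Comput.\ Logic} 17, 2015.
\bibitem{Mi67} M.~Minsky. \emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.
\bibitem{SS13} V.~Sofronie-Stokkermans. Locality and applications to
subsumption testing and interpolation in $\EL$ and some of its extensions.
arXiv:1311.2973, 2013.
\bibitem{St90} J.~B.~Stephen. Presentations of inverse monoids.
\emph{J.\ Pure Appl.\ Algebra} 63, 1990.
\bibitem{To01} S.~Tobies. \emph{Complexity Results and Practical Algorithms for
Logics in Knowledge Representation}. PhD thesis, RWTH Aachen, 2001.
arXiv:cs/0106031.
\end{thebibliography}
\end{document}
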